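\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kplus}{k+\lceil\log_2 k\rceil}

\title{A scaled clustering theorem, with applications to\\ hyperbolic $k$-means and Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many clustering problems each cluster chooses a scale as well as a centre, and its points are charged for their distance at that scale. Such losses need not satisfy any relaxed triangle inequality. We prove a \emph{scaled clustering theorem}: in every metric space, and for every convex dependence on the distance, they can be minimised in polynomial time up to absolute constants, however widely the scales vary.

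We give three applications. The first is a constant-factor approximation for $k$-means on the hyperboloid, in every dimension and for every $k$. We also show that the logarithmic guarantee stated for this problem by Nock, Menon and Ong does not hold. The second fits a mixture of $\kplus$ spherical Gaussians to arbitrary data in $\R^d$, with average log-likelihood within $O(d+\log k)$ of the best mixture of $k$ spherical Gaussians with unequal variances. An error of order $d$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$. The third is a constant-factor approximation for minimising the sum, over clusters, of any $\ell_p$ or Orlicz norm of the distances. The proof also handles arbitrary monotone losses on Gromov hyperbolic spaces.
\end{abstract}

\section{Introduction: scaling on the side of the centre}

Guarantees for clustering with a loss $D(x\|c)$ between a point $x$ and a centre $c$ usually come from three features of the squared Euclidean distance:
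\begin{itemize}
\item it satisfies the triangle inequality up to a factor $2$;
\item every cluster contains a data point that is nearly as good as its best centre;
\item weighting the data points does not affect the analysis.
\end{itemize}
The analysis of $k$-means++ \cite{AV} is a well-known example. Bregman divergences are usually handled by comparing them with a squared Euclidean distance, and the guarantee then deteriorates with the quality of the comparison \cite{AB,NLK}.

Nock, Menon and Ong \cite{NMO} sought exact reductions instead. Their scaled Bregman theorem expresses many distortions as $g(x)\,D_\varphi(x/g(x)\,\|\,c/g(c))$. The factor in front depends only on the data point, so it acts as a weight. They used this identity to carry the $k$-means++ guarantee from flat space to the sphere and the hyperboloid. On the hyperboloid, however, the quadratic form that they obtain is indefinite, and the guarantee fails (Lemma~\ref{lem:fail}). Written with a true Euclidean norm, their loss is
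\begin{equation}\label{eq:half}
\cosh D_G(x,c)-1=\frac{\|x-c\|^2}{2\,h(x)\,h(c)},
\end{equation}
where $D_G$ is the geodesic distance and $h$ is the height in the upper half-space model. There is now a second factor, which belongs to the \emph{centre}. Its range can be exponential in the diameter of the data, and it destroys the first two features above. The same difficulty appears when the components of a Gaussian mixture have different variances. So can one cluster with a guarantee that is independent of the range of the scales?

Our \emph{scaled clustering theorem} (Theorem~\ref{thm:main}) shows that one can, in any metric space. Table~\ref{tab:apps} lists three consequences:
\begin{itemize}
\item a constant-factor approximation for $k$-means on the hyperboloid, which also yields one for Neyman's optimal stratification problem (\S\ref{sec:hyp});
\item an approximation of the maximum likelihood mixture of spherical Gaussians, with no assumption on the data, whose error is optimal up to a constant when $d\ge\log k$ (\S\ref{sec:gmm});
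\item a constant-factor approximation for the sum of the Orlicz norms of the clusters (\S\ref{sec:norm}).
\end{itemize}
To our knowledge, no polynomial-time algorithm with any of these guarantees was known. Appendices~\ref{app:help} and~\ref{app:proofs} contain the proofs. Appendix~\ref{app:gromov} treats spaces of variable negative curvature.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Closest earlier result & This paper & Reference\\
\midrule
Hyperboloid $k$-means & $O(\log k)$ claimed \cite{NMO} & factor $324+\varepsilon$ & Theorem~\ref{thm:hyp}\\
Spherical Gaussian mixtures & equal variances \cite{AK} & error $O(d+\log k)$ & Theorem~\ref{thm:gmm}\\
Sum of Orlicz norms & $O(\log^2 n)$ \cite{HKS2} & factor $140$ & Theorem~\ref{thm:norm}\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main}. The first and third use at most $k$ centres. The second uses at most $\kplus$ components.}\label{tab:apps}
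\end{table}

\section{Main result: the scaled clustering theorem}\label{sec:main}

Let $x_1,\dots,x_n$ be points of a metric space, with weights $w_i\ge0$. We are given a finite set $F$ of \emph{prototypes}. A prototype $p$ has a centre $c_p$, a scale $s_p>0$, an offset $a_p\in\R$ paid by each point that uses it, and a fee $o_p\ge0$ paid once. We are also given a \emph{profile} $\psi:(0,\infty)\times[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{eq:profile}
\psi(s,\cdot)\text{ is convex},\qquad \psi(s,0)=0,\qquad \psi(\cdot,r)\text{ is non-increasing}.
\end{equation}
In particular, $\psi(s,\cdot)$ is non-decreasing. For a non-empty $S\subseteq F$ and $\lambda>0$, put
\[
\cost_\lambda(S)=\sum_{p\in S}o_p+\sum_{i=1}^n w_i\min_{p\in S}\bigl[a_p+\psi\bigl(s_p,\lambda\,\dist(x_i,c_p)\bigr)\bigr],
\qquad
\OPT_\lambda=\min_{1\le|S|\le k}\cost_\lambda(S).
\]
The objective is $\cost_1$. The parameter $\lambda$ stretches all distances.

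\begin{theorem}\label{thm:main}
For every profile satisfying \eqref{eq:profile} and every $k\ge1$, a deterministic algorithm finds the following in time polynomial in $n$ and $|F|$.
\begin{enumerate}
\item[(i)] If all fees are zero: a set $S$ with $|S|\le\kplus$ and $\cost_1(S)\le\OPT_9$.
\item[(ii)] If all offsets are non-negative: a set $S$ with $|S|\le k$ and $\cost_1(S)\le5\,\OPT_9$. If the fees are zero as well, the factor $5$ becomes $4$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:ex} shows the instances used below. The profile $s\,G(r/s)$ in its last row is the transform $g\cdot\varphi(\cdot/g)$ of \cite{NMO}, with the scale now chosen by the cluster.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Loss & $\psi(s,r)$ & $a_p$ & $o_p$ & $w_i$\\
\midrule
$k$-means & $r^2$ & $0$ & $0$ & $1$\\
Hyperboloid, with $s_p=h(c_p)$ & $r^2/s$ & $0$ & $0$ & $1/(2h(x_i))$\\
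Spherical Gaussians & $r^2/(2s^2)$ & $d\log(\sqrt{2\pi}\,s_p)$ & $0$ & $1/n$\\
Orlicz norm with generator $G$ & $s\,G(r/s)$ & $0$ & $s_p$ & $1$\\
\bottomrule
\end{tabular}
\caption{Some losses covered by Theorem~\ref{thm:main}.}\label{tab:ex}
\end{table}

\begin{remark}
Part (i) places no factor on the offsets, which may have either sign. This is needed for log-likelihoods, where a change of units adds a constant to the objective and an approximation ratio has no meaning.
\end{remark}

\begin{remark}
Running times count arithmetic operations, comparisons and evaluations of the loss. The only non-elementary step is a linear program whose constraint matrix has entries in $\{0,\pm1\}$. It can be solved with a number of operations polynomial in its dimensions \cite{Tardos,VY}.
\end{remark}

\begin{example}
Take $D(x\|c)=u(x)\,v(c)\,\dist(x,c)^z$, where $z\ge1$ and $u,v$ are arbitrary positive functions. This includes the conformal divergences \cite{NNA} built on a Mahalanobis distance. With $s_p=1/v(c_p)$ and $\psi(s,r)=r^z/s$, part (ii) gives a $4\cdot9^z$-approximation over any finite set of candidate centres. The ratio does not involve $u$ or $v$.
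\end{example}

The algorithm rounds the standard linear relaxation in two steps, each of which stretches distances by $3$. The first step visits the prototypes from the largest scale to the smallest while maintaining a distribution over solutions. It adds each prototype to those solutions that currently serve its centre worst. This gives $k$ prototypes on average, hence a mixture of one solution that is too small and one that is too large. The second step links these two solutions by a forest, in which every vertex cover offers each point a good substitute for its prototypes. Cutting the forest gives a cover of the required size.

Several ingredients have antecedents. Mixtures of two solutions come from Jain and Vazirani \cite{JV}, and Li and Svensson \cite{LS} round them with a few extra centres. Treating large radii first is standard for the sum of radii and its extensions \cite{CP,HKS1}. Our first step resembles the farthest-colour rule of Ko and Rubenstein \cite{KR} for placing replicas. The condition under which we analyse it is an approximate form of the elimination orders of totally balanced matrices \cite{HKSa}, which describe location problems on trees. Our contribution is to show that scaled losses satisfy such a condition in every metric, and that the condition alone supports both rounding steps.

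\section{Clustering on the hyperboloid via scaled Euclidean distances}\label{sec:hyp}

Given $x_1,\dots,x_n$ in hyperbolic space $\HH^d$, \emph{hyperboloid $k$-means} asks for a set $C\subset\HH^d$ of at most $k$ centres that minimises
\begin{equation}\label{eq:hyp}
\sum_{i=1}^n\min_{c\in C}\,\bigl(\cosh D_G(x_i,c)-1\bigr).
\end{equation}
This is the objective of \cite[\S5]{NMO}. The loss is half the squared Lorentzian distance. Its centroids have a closed form \cite{Gal}, which explains its use with hyperbolic embeddings \cite{DMH,LLSZ}.

Lemma 5 of \cite{NMO} states that $k$-means++ seeding approximates \eqref{eq:hyp} within $8(2+\log k)$ in expectation. The seeding returns data points, and no algorithm of that kind has a ratio bounded in terms of $k$, $n$ and $d$.

\begin{lemma}\label{lem:fail}
For all $k\ge1$ and $R>0$ there are $k+1$ points of $\HH^d$ such that any $k$ of them, used as centres, cost at least $1+\cosh R$ times the optimum.
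\end{lemma}

The example does not affect the spherical case of that lemma. On the hyperboloid, Theorem~\ref{thm:main} applies through \eqref{eq:half} and gives a ratio that does not even depend on $k$.

\begin{theorem}\label{thm:hyp}
For every fixed $\varepsilon>0$, hyperboloid $k$-means has a deterministic $(324+\varepsilon)$-approximation that runs in time polynomial in $n$, $d$ and the bit length of the coordinates. Unless $\mathrm{P}=\mathrm{NP}$, the problem has no polynomial-time approximation scheme.
\end{theorem}

The problem contains two classical ones. Place $m$ points of $\R^{d-1}$ at a common height $\eta$, and let $\sigma^2$ be their mean squared distance to their mean. As one cluster they cost
\begin{equation}\label{eq:height}
m\bigl(\sqrt{1+\sigma^2/\eta^2}-1\bigr).
\end{equation}
As $\eta\to\infty$ this becomes proportional to the $k$-means cost $m\sigma^2$. As $\eta\to0$ it becomes proportional to $m\sigma$. Minimising $\sum_j m_j\sigma_j$ over partitions into at most $k$ parts is the problem of optimal stratification \cite{Dal,Ney}: under Neyman's allocation, this sum is proportional to the root mean square error of the stratified estimator of the mean.

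\begin{corollary}\label{cor:ney}
For every fixed $\varepsilon>0$, optimal stratification has a polynomial-time $(324+\varepsilon)$-approximation, with $k$ and the dimension part of the input.
\end{corollary}

\section{Gaussian mixtures: maximum likelihood with unequal variances}\label{sec:gmm}

Fix a floor $\sigma_0>0$, without which the likelihood is unbounded. Let $\mathcal G_k$ be the set of mixtures, with arbitrary weights, of at most $k$ Gaussians $N(c,\sigma^2I)$ on $\R^d$ with $\sigma\ge\sigma_0$. Each component has its own $\sigma$. For data $x_1,\dots,x_n$, write
\[
\ell(\mu)=-\frac1n\sum_{i=1}^n\log\mu(x_i),\qquad
\Delta=\max\Bigl\{1,\ \max_{i,j}\|x_i-x_j\|/\sigma_0\Bigr\}.
\]

Exact maximum likelihood for spherical mixtures is NP-hard \cite{TD}. When the variances are equal, approximate fitting reduces to ordinary clustering \cite{AK}. Forcing equal variances can increase $\ell$ by order $d\log\Delta$, however. The approximation algorithms of \cite{BBB} allow unequal variances but take time exponential in $k$. The next result needs no separation, and the data need not come from a mixture.

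\begin{theorem}\label{thm:gmm}
In time polynomial in $n$, $d$ and $\log\Delta$, one can find $\mu\in\mathcal G_{\kplus}$ such that
\[
\ell(\mu)\le\inf_{\mu^*\in\mathcal G_k}\ell(\mu^*)+d\log26+\log(2k).
\]
There is a constant $\gamma_0>0$ such that finding $\mu\in\mathcal G_{\kplus}$ with error at most $\gamma_0d$ is NP-hard, even when $d\ge\log k$.
\end{theorem}

Thus for $d\ge\log k$ the best error attainable in polynomial time is a constant number of nats per coordinate, unless $\mathrm{P}=\mathrm{NP}$.

\begin{remark}
The proof also gives a mixture with at most $k$ components, at an additional error of $(1+\lceil\log_2k\rceil)(d\log\Delta+\frac12)/k$. This is $O(d)$ once $k/\log k\ge\log\Delta$.
\end{remark}

\section{Sums of cluster norms via the perspective transform}\label{sec:norm}

Herold, Kipouridis and Spoerhase \cite{HKS1} introduced the following problem. Choose at most $k$ centres from a finite subset of a metric space and assign each point to one of them. The cost of a cluster is a norm of its vector of distances to its centre, and the goal is to minimise the sum of these costs. The $\ell_1$ norm gives $k$-median and the $\ell_\infty$ norm gives the sum of radii. They obtained a constant factor for the norms that sum a fixed number of largest entries \cite{HKS1}, and $O(\log^2n)$ for all symmetric norms \cite{HKS2}. We know of no earlier constant factor for $\ell_p$ with $1<p<\infty$.

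Let $G:[0,\infty)\to[0,\infty)$ be convex, with $G(0)=0$ and $G(1)=1$. Its Orlicz norm is
\[
\|v\|_G=\inf\Bigl\{s>0:\sum_iG(|v_i|/s)\le1\Bigr\}.
\]
The choice $G(t)=t^p$ gives $\ell_p$. Let $r_{\min}$ and $r_{\max}$ be the smallest positive and the largest distance between a point and a candidate centre.

\begin{theorem}\label{thm:norm}
For every such $G$, the sum of the Orlicz norms of the clusters has a $140$-approximation. Its running time is polynomial in the number of points, the number of candidate centres and $\log(r_{\max}/r_{\min})$.
\end{theorem}

\section{Conclusion}

Letting each cluster choose its own scale costs only absolute constants in polynomial time. This supplies the guarantee for clustering on the hyperboloid that \cite{NMO} aimed for, and gives guarantees for Gaussian mixtures and sums of cluster norms. We have not optimised the constants, and the algorithm is much slower than a seeding. We leave open whether the $\lceil\log_2k\rceil$ extra prototypes in Theorem~\ref{thm:main}(i) can be avoided, and whether the running time can be made nearly linear in $n$.

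\appendix

\section{Rounding lemmas}\label{app:help}

This appendix uses no geometry. A \emph{loss} $L$ is a table of real numbers $L_i(p)$, for $1\le i\le n$ and $p\in F$. The fees $o_p\ge0$ are fixed, and we write
\[
L_i(S)=\min_{p\in S}L_i(p),\qquad o(S)=\sum_{p\in S}o_p,\qquad L(S)=o(S)+\sum_iL_i(S).
\]
A minimum over the empty set is $+\infty$.

\begin{definition}\label{def:ex}
We write $L\lhd L'$ if there are a total order $\preceq$ on $F$, numbers $\kappa(p,q)$ for $q\preceq p$, and a decomposition $L'=A+U$ with $A\ge L$ and $U\ge0$, such that for all $i$, $p$ and all $q,q'\preceq p$,
\begin{equation}\label{eq:ex}
\kappa(p,q')\le\kappa(p,q)\quad\Longrightarrow\quad L_i(q')\le\max\{A_i(p),A_i(q)\}+U_i(p).
\end{equation}
\end{definition}

In words, each prototype ranks its predecessors, and the same ranking is approximately right for every point that likes this prototype. The algorithms below are given $\preceq$, $\kappa$, $A$ and $U$. The relation implies $L\le L'$, and it is inherited by subsets of $F$.

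\subsection{From the relaxation to a distribution over solutions}

\begin{lemma}\label{lem:colour}
Let $L\lhd L'$. Suppose $0\le z_{ip}\le y_p\le1$ for all $i,p$, and $\sum_pz_{ip}=1$ for all $i$. In polynomial time one can find a distribution on at most $|F|+1$ non-empty sets $S$ such that
\[
\Pr[p\in S]=y_p\quad\text{for all }p,\qquad
\mathbb E\,L_i(S)\le\sum_pz_{ip}L'_i(p)\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
We build a set $S_t$ for each $t\in[0,1)$ and let $t$ be uniform. All the sets start empty. Visit the prototypes in increasing order. On reaching $p$, compute
\[
v_p(t)=\min_{q\in S_t}\kappa(p,q).
\]
Choose a set $T_p$ of measure $y_p$ such that $v_p(t)\ge v_p(t')$ whenever $t\in T_p$ and $t'\notin T_p$. Add $p$ to $S_t$ for all $t\in T_p$. The map $t\mapsto S_t$ is constant on each of finitely many half-open intervals of positive length. We find $T_p$ by sorting these intervals and splitting at most one of them. So there are at most $|F|+1$ intervals at the end, and the marginals are $y_p$.

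We claim that if $q\prec p$ and $T_q\cap T_p\ne\emptyset$, then
\begin{equation}\label{eq:collide}
L_i(S_t)\le\max\{A_i(p),A_i(q)\}+U_i(p)\qquad\text{for all $i$ and \emph{all} }t\in[0,1).
\end{equation}
For $t\in T_p$ this follows from $L_i(p)\le A_i(p)$. For $t\notin T_p$, pick $t_0\in T_q\cap T_p$. Then $v_p(t)\le v_p(t_0)\le\kappa(p,q)$. Hence $S_t$ contains some $q'\prec p$ with $\kappa(p,q')\le\kappa(p,q)$, and \eqref{eq:ex} applies.

Fix $i$, and choose $Z_p\subseteq T_p$ of measure $z_{ip}$ for each $p$. Let $N(t)$ be the number of $p$ with $t\in Z_p$, so that $\int N=1$. Either $N=1$ almost everywhere, or $N(t)\ge2$ for some $t$ and \eqref{eq:collide} applies. In both cases every $S_t$ is non-empty, so $M=\max_tL_i(S_t)$ is finite.

Take $t$ with $N=N(t)\ge1$. Let $p_1\prec\dots\prec p_N$ be the prototypes with $t\in Z_p$, and put $\alpha_j=\min_{j'\le j}A_i(p_{j'})$. Then $L_i(S_t)\le\alpha_N$. For $j\ge2$, apply \eqref{eq:collide} to $p_j$ and the predecessor that attains $\alpha_{j-1}$:
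\[
M\le\max\{A_i(p_j),\alpha_{j-1}\}+U_i(p_j)=L'_i(p_j)+\alpha_{j-1}-\alpha_j.
\]
Summing these inequalities and using $\alpha_1\le L'_i(p_1)$ gives
\[
L_i(S_t)+(N(t)-1)M\le\sum_{p:\,t\in Z_p}L'_i(p).
\]
Since $\int N=1$, the set $\{N=0\}$ has measure $\int_{N\ge1}(N-1)$. On that set we bound $L_i(S_t)$ by $M$. Therefore
\[
\int_0^1L_i(S_t)\,dt\le\int_{N\ge1}\bigl[L_i(S_t)+(N(t)-1)M\bigr]dt\le\sum_pz_{ip}L'_i(p).\qedhere
\]
\end{proof}

\subsection{A forest between two solutions}

In this subsection and the next two, assume that $L\lhd L'$ and that $S_1,S_2\subseteq F$ have sizes $1\le k_1<k<k_2$. Put
\[
\theta=\frac{k_2-k}{k_2-k_1},\qquad \Lambda=\theta L'(S_1)+(1-\theta)L'(S_2),
\]
so that $\theta k_1+(1-\theta)k_2=k$.

We define a bipartite forest on the disjoint union of $S_1$ and $S_2$. A prototype in both sets gives two vertices, ordered with the $S_1$ copy first. The parent of a vertex $p$ is an earlier vertex $q$ on the other side that minimises $\kappa(p,q)$. If there is no earlier vertex on the other side, $p$ is a root. Parents precede their children, so there are no cycles. We identify a set of vertices with the set of underlying prototypes, which can only decrease its size and its fees.

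For each $i$, let $p_i^1\in S_1$ and $p_i^2\in S_2$ be vertices that minimise $L'_i$ on the two sides. Call the later of the two $p_i$ and the earlier $q_i$.

\begin{lemma}\label{lem:cover}
Every vertex cover $S$ of the forest satisfies
\[
L_i(S)\le\max\{A_i(p_i),A_i(q_i)\}+U_i(p_i)\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
The vertex $q_i$ is a candidate parent of $p_i$. So $p_i$ has a parent $q'$, and $\kappa(p_i,q')\le\kappa(p_i,q_i)$. The cover contains $p_i$ or $q'$. Use $L_i(p_i)\le A_i(p_i)$ in the first case and \eqref{eq:ex} in the second.
\end{proof}

\subsection{A cover with no increase in cost}

\begin{lemma}\label{lem:add}
If the fees are zero, one can find in polynomial time a set $S$ with $|S|\le\kplus$ and $L(S)\le\Lambda$.
\end{lemma}

\begin{proof}
Write $\{p_i,q_i\}=\{b_i,b_i'\}$ with $A_i(b_i)\le A_i(b_i')$. For a vector $y$ indexed by the vertices, let
\[
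H(y)=\sum_i\bigl[y_{b_i}A_i(b_i)+(1-y_{b_i})A_i(b_i')+(1-y_{q_i})U_i(p_i)\bigr].
\]
This function is affine, and non-increasing in each coordinate.

If $y$ is the indicator of a vertex cover $S$, the $i$th term is at least $L_i(S)$. Indeed, if $b_i\in S$ then $L_i(S)\le A_i(b_i)$. If $b_i\notin S$ and $q_i\in S$, then $L_i(S)\le A_i(q_i)\le A_i(b_i')$. The remaining case is Lemma~\ref{lem:cover}.

Start with $y=\theta$ on $S_1$ and $y=1-\theta$ on $S_2$. Then $\sum_vy_v=k$. Also $1-y_{b_i}=y_{b_i'}$ and $1-y_{q_i}=y_{p_i}$, so $H(y)\le\Lambda$.

Call a connected component of the subgraph induced by the fractional vertices a \emph{block}. We maintain two properties. First, $y_u+y_v\ge1$ on every edge. Second, each block has a parameter $t$ such that $y=t$ on its $S_1$ side and $y=1-t$ on its $S_2$ side. Every neighbour of a block has value $1$, so the parameter of a block can be moved freely in $[0,1]$.

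We first make pipage steps, in the sense of \cite{AS}. While there are two blocks, move their two parameters along a line on which $\sum_vy_v$ is constant. Take the direction in which $H$ does not increase, and stop when a parameter reaches $0$ or $1$. At most one block survives these steps.

If that block meets $S_1$, it has a vertex whose removal leaves components that each contain at most half of the block's $S_1$ vertices (a weighted centroid of a tree). Raise this vertex to $1$ and return to the pipage steps. A raise does not increase $H$, and it increases $\sum_vy_v$ by at most $1$.

After at most $\lfloor\log_2k_1\rfloor+1\le\lceil\log_2k\rceil$ raises, the surviving block, if any, misses $S_1$. It is then a single vertex, which we round up. The result is a vertex cover $S$ with $|S|=\lceil\sum_vy_v\rceil\le\kplus$ and $L(S)\le\Lambda$.
\end{proof}

\subsection{A cover with no increase in size}

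\begin{lemma}\label{lem:mult}
If $L\ge0$, one can find in polynomial time a set $S$ with $|S|\le k$ and $L(S)\le4\Lambda+\max_po_p$.
\end{lemma}

\begin{proof}
If $\theta\ge1/4$, return $S_1$. Assume that $\theta<1/4$, and let $m=k_2-k\ge1$. We find many disjoint ways to save $m$ prototypes from $S_2$.

Attach the roots of the forest to an artificial root. Give charge $+1$ to the vertices of $S_2$, charge $-1$ to those of $S_1$, and charge $0$ to the artificial root. The total charge is $k_2-k_1=m/\theta$. In the current tree, let $e(v)$ be the total charge of the subtree of $v$. Let $E(v)$ be the sum of $\max\{e(u),0\}$ over the children $u$ of $v$.

While some vertex has $E\ge m+1$, take a deepest such vertex $z$. Every child $u$ of $z$ has $e(u)\le E(u)+1\le m+1$. Choose an inclusion-minimal set of children of $z$ whose values $e(u)$ sum to at least $m+1$. This sum is at most $2m$. That is clear for a single child. Otherwise, by minimality, any one child contributes at most $m$, and so do the others together. Remove the subtrees of these children, and call their union a \emph{piece} with \emph{anchor} $z$. If $z\in S_2$, reset its charge to $0$.

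Each round lowers the total charge by at most $2m+1\le3m$. When the process stops, the total charge is at most $m$. The number $J$ of pieces therefore satisfies $m/\theta\le(3J+1)m$, so
\[
J\ge\frac{1-\theta}{3\theta}\ge\frac1{4\theta}.
\]

Let $P_1,\dots,P_J$ be the pieces, which are disjoint, and let $z_1,\dots,z_J$ be their anchors. Let $B_j$ be the set of vertices of $P_j$ that had charge $+1$ when $P_j$ was removed. Define
\[
C_j=(S_2\setminus B_j)\cup\bigl(S_1\cap(P_j\cup\{z_j\})\bigr).
\]
A vertex of $B_j$ was never an anchor, so all its children lie in $P_j$. Its parent in the forest, if it has one, lies in $P_j\cup\{z_j\}$. Hence $C_j$ is a vertex cover. The charge of $P_j$ is $|B_j|-|S_1\cap P_j|\ge m+1$, so $|C_j|\le k_2-(m+1)+1=k$.

If $p_i^2\notin B_j$, then $L_i(C_j)\le L'_i(S_2)$. For each $i$ there is at most one $j$ with $p_i^2\in B_j$. For that $j$, Lemma~\ref{lem:cover} and $A,U\ge0$ give $L_i(C_j)\le L'_i(S_1)+L'_i(S_2)$. Finally, $o(C_j)\le o(S_2)+o(S_1\cap P_j)+\max_po_p$. Averaging over $j$,
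\[
\frac1J\sum_jL(C_j)\le L'(S_2)+\frac{L'(S_1)}J+\max_po_p\le4\Lambda+\max_po_p.
\]
Return the best $C_j$.
\end{proof}

\subsection{Combining the two steps}

\begin{proposition}\label{prop:abs}
Let $L\lhd L'\lhd L''$, and put $\OPT''=\min_{1\le|S|\le k}L''(S)$. One can find the following in polynomial time.
\begin{enumerate}
\item[(i)] If the fees are zero: a set $S$ with $|S|\le\kplus$ and $L(S)\le\OPT''$.
\item[(ii)] If $L\ge0$: a set $S$ with $|S|\le k$ and $L(S)\le5\,\OPT''$. If the fees are zero as well, the factor is $4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Minimise $\sum_po_py_p+\sum_{i,p}z_{ip}L''_i(p)$ subject to the constraints of Lemma~\ref{lem:colour} and $\sum_py_p\le k$. The optimal value is at most $\OPT''$. Lemma~\ref{lem:colour}, applied to $L'\lhd L''$, gives a distribution with $\mathbb E|S|\le k$ and $\mathbb E\,L'(S)\le\OPT''$.

Among the distributions on the same sets with $\mathbb E|S|\le k$, take an extreme one that minimises $\mathbb E\,L'(S)$. It may be a single set of size at most $k$, which we then return. Otherwise it is supported on two sets of sizes $k_1<k<k_2$ and has $\mathbb E|S|=k$. In that case $\Lambda\le\OPT''$, and we apply Lemma~\ref{lem:add} or Lemma~\ref{lem:mult} to $L\lhd L'$.

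It remains to bound the term $\max_po_p$ in (ii). For each value $\tau$ among the fees, run the algorithm on $\{p:o_p\le\tau\}$, and keep the best output. When $\tau$ is the largest fee in an optimal solution, the optimum is unchanged and $\tau\le\OPT''$.
\end{proof}

\section{Proofs for Sections \ref{sec:main}--\ref{sec:norm}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\psi_p=\psi(s_p,\cdot)$, $r_{ip}=\dist(x_i,c_p)$ and $r_{pq}=\dist(c_p,c_q)$. Let $L^\lambda_i(p)=w_i[a_p+\psi_p(\lambda r_{ip})]$. We show that $L^\lambda\lhd L^{3\lambda}$ for every $\lambda>0$. The theorem is then Proposition~\ref{prop:abs} for $L^1\lhd L^3\lhd L^9$.

Order $F$ by non-increasing scale, so that $q\preceq p$ implies $\psi_q\le\psi_p$. Set
\[
A_i(p)=w_i\bigl[a_p+\tfrac13\psi_p(3\lambda r_{ip})\bigr],\qquad
U_i(p)=\tfrac23w_i\psi_p(3\lambda r_{ip}),\qquad
\kappa(p,q)=a_q+\tfrac23\psi_q\bigl(\tfrac32\lambda r_{pq}\bigr).
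\]
Then $A+U=L^{3\lambda}$. Convexity and $\psi_p(0)=0$ give $A\ge L^\lambda$.

Let $q,q'\preceq p$. By the triangle inequality,
\[
r_{iq'}\le\tfrac13(3r_{ip})+\tfrac23\bigl(\tfrac32r_{pq'}\bigr),\qquad
\tfrac32r_{pq}\le\tfrac12(3r_{ip})+\tfrac12(3r_{iq}).
\]
Monotonicity, convexity and $\psi_q,\psi_{q'}\le\psi_p$ now give
\begin{align*}
a_{q'}+\psi_{q'}(\lambda r_{iq'})&\le\tfrac13\psi_p(3\lambda r_{ip})+\kappa(p,q'),\\
\kappa(p,q)&\le\tfrac13\psi_p(3\lambda r_{ip})+a_q+\tfrac13\psi_q(3\lambda r_{iq}).
\end{align*}
If $\kappa(p,q')\le\kappa(p,q)$, these two inequalities combine to $L^\lambda_i(q')\le A_i(q)+U_i(p)$. This implies \eqref{eq:ex}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
Space the points $2R$ apart along a geodesic. Any $k$ of them leave one point at cost $\cosh2R-1=2(\cosh R-1)(\cosh R+1)$. The midpoint of the first two points, together with the other $k-1$ points, costs $2(\cosh R-1)$.
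\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyp}]
We work in the upper half-space model $\R^{d-1}\times(0,\infty)$, which is the image of the hyperboloid under an explicit rational isometry. Here $h$ is the last coordinate, and \eqref{eq:half} is the standard distance formula. Use the Euclidean metric and the second row of Table~\ref{tab:ex}. Then $\cost_1$ is \eqref{eq:hyp} and $\cost_9=81\,\cost_1$. Theorem~\ref{thm:main}(ii) gives the ratio $324$ relative to any finite set of candidate centres. We construct a set that loses a further factor arbitrarily close to $1$.

Consider a cluster with total weight $W$, weighted Euclidean mean $\bar x$, and variance $V=W^{-1}\sum_iw_i\|x_i-\bar x\|^2$. Its cost at a centre $c$ is
\[
W\,\frac{V+\|c-\bar x\|^2}{h(c)}.
\]
The best centre $c^*$ lies vertically above $\bar x$, at height $h^*=\sqrt{h(\bar x)^2+V}$. When all the points have height $\eta$, substituting this value gives \eqref{eq:height}.

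We have $h_{\min}\le h^*\le h_{\max}+D$, where $h_{\min},h_{\max}$ are the extreme heights of the data and $D$ is their Euclidean diameter. Fix an integer $r\ge1$, and take a geometric grid of ratio $1+1/r$ that starts at $h_{\min}$ and covers this range. Its size is polynomial in the bit length of the input. Let $\Pi_t$ be the map that replaces the height $h$ of a point by $\max\{h,t\}$. It is $1$-Lipschitz in the Euclidean metric. The candidates are the points $\Pi_t(x')$, where $t$ is in the grid and $x'$ is an average of $r$ data points, with repetitions allowed.

For the cluster above, choose $t$ in the grid with $t\le h^*\le(1+1/r)t$. Sampling $r$ points of the cluster independently, in proportion to their weights, shows that some average $x'$ has $\|x'-\bar x\|^2\le V/r$, as in \cite{IKI}. The point $\Pi_t(\bar x)$ lies on the segment from $\bar x$ to $c^*$. So $c=\Pi_t(x')$ satisfies $h(c)\ge t$ and $\|c-\bar x\|\le\|c^*-\bar x\|+\sqrt{V/r}$. Hence
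\[
\frac{V+\|c-\bar x\|^2}{h(c)}\le\Bigl(1+\frac1r\Bigr)\Bigl(1+\frac1{\sqrt r}\Bigr)^2\,\frac{V+\|c^*-\bar x\|^2}{h^*}.
\]
Apply this to each cluster of an optimal solution, with $r=O(\varepsilon^{-2})$.

For the hardness statement, place a Euclidean $k$-means instance at a height $\eta$ much larger than its diameter $D$. By \eqref{eq:height}, the cost of every partition is its $k$-means cost times $(1+O(D^2/\eta^2))/(2\eta^2)$. Euclidean $k$-means is NP-hard to approximate within some constant greater than $1$ \cite{ACKS}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ney}]
If there are at most $k$ distinct points, the optimum is zero and is found directly. Otherwise it is at least the smallest positive distance $\rho$ between data points, because $m^2\sigma^2$ is the sum of the squared distances over all pairs in a part. Place the data at height $\eta=\varepsilon\rho/n$. By \eqref{eq:height}, $\eta$ times the hyperbolic cost of a part lies in $[m\sigma-m\eta,\,m\sigma]$. So the partition induced by the centres of Theorem~\ref{thm:hyp} has ratio at most $324+2\varepsilon$. Replace $\varepsilon$ by $\varepsilon/2$.
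\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gmm}]
Let $\mu^*$ be any mixture of spherical Gaussians with floor $\sigma_0$. Its density at a point is at most the largest of its component densities. Assign each point to a component that attains this maximum. Let $X_j$ be the non-empty clusters, and let $V_j$ be the sum of the squared distances from the points of $X_j$ to their mean. Optimising the parameters of each cluster gives
\begin{equation}\label{eq:hard}
\ell(\mu^*)\ge\frac1n\sum_j\Bigl[|X_j|\,d\log(\sqrt{2\pi}\,\sigma_j)+\frac{V_j}{2\sigma_j^2}\Bigr],
\qquad
\sigma_j^2=\max\Bigl\{\sigma_0^2,\frac{V_j}{d\,|X_j|}\Bigr\}.
\end{equation}
Note that $\sigma_0\le\sigma_j\le\Delta\sigma_0$.

\emph{The algorithm.} Use the third row of Table~\ref{tab:ex}. The prototypes are all pairs of a data point and a scale $2^u\sigma_0\le26\Delta\sigma_0$, for integers $u\ge0$. Let $\mu^*\in\mathcal G_k$. By averaging, some point $c_j\in X_j$ has $\sum_{x\in X_j}\|x-c_j\|^2\le2V_j$. Some scale $s_j$ satisfies $9\sqrt2\,\sigma_j\le s_j\le18\sqrt2\,\sigma_j<26\sigma_j$. Then
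\[
\sum_{x\in X_j}\frac{81\|x-c_j\|^2}{2s_j^2}\le\frac{V_j}{2\sigma_j^2},
\]
and \eqref{eq:hard} gives $\OPT_9\le\ell(\mu^*)+d\log26$. Let $S$ be the output of Theorem~\ref{thm:main}(i), and let $\mu$ be the uniform mixture of the $N(c_p,s_p^2I)$ for $p\in S$. Then
\[
\ell(\mu)\le\cost_1(S)+\log|S|\le\ell(\mu^*)+d\log26+\log(2k).
\]

\emph{At most $k$ components.} Suppose that $|S|=k+u$ with $u\ge1$. Replace the $u+1$ prototypes that serve the fewest points by one prototype of scale $\Delta\sigma_0$ centred at a data point. At most a fraction $(u+1)/k$ of the points is reassigned. The loss of each rises by at most $d\log\Delta+\frac12$. This proves the remark in \S\ref{sec:gmm}.

\emph{Hardness.} The reductions in \cite{ACKS,LSW} give a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. The input consists of $n$ points, each a sum of two distinct standard basis vectors, an integer $k\ge\gamma n$, and a number $T$. One must distinguish an optimal $k$-means cost of at most $T$ from one of at least $T+\gamma n$.

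All squared distances in the convex hull of these points are at most $4$. Dissolving the $u\le\lceil\log_2k\rceil$ smallest of $k+u$ clusters therefore costs at most $4un/k=o(n)$. So in the second case, and for large $n$, every partition into at most $\kplus$ clusters costs at least $T+\gamma n/2$.

Pad the points with zeros so that $d>(32/\gamma)\log k$, and set $\sigma_0^2=4/d$. Then $\sigma_j=\sigma_0$ in \eqref{eq:hard} for every partition. Put $\beta=d\log(\sqrt{2\pi}\,\sigma_0)$. The partition induced by any mixture $\mu$ has a $k$-means cost $K$ that satisfies $\beta+dK/(8n)\le\ell(\mu)$.

In the first case, the uniform mixture on the optimal centres has $\ell\le\beta+dT/(8n)+\log k$. A mixture with error at most $\gamma d/32$ then induces a partition with
\[
K\le T+\frac{8n}{d}\Bigl(\log k+\frac{\gamma d}{32}\Bigr)<T+\frac{\gamma n}2.
\]
This distinguishes the two cases, so we may take $\gamma_0=\gamma/32$.
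\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Since $G(t)/t$ is non-decreasing, $\psi(s,r)=s\,G(r/s)$ satisfies \eqref{eq:profile}, and $\|v\|_\infty\le\|v\|_G\le\|v\|_1$. Let $v\ge0$ and $\tau=\|v\|_G$. If $\tau>0$, continuity of $G$ gives $\sum_i\psi(\tau,v_i)=\tau$. Monotonicity in $s$ then yields
\begin{equation}\label{eq:orlicz}
\tau\le s+\sum_i\psi(s,v_i)\quad\text{for all }s>0,
\qquad
\sum_i\psi(s,v_i)\le\tau\quad\text{for all }s\ge\tau.
\end{equation}
Both inequalities are trivial if $\tau=0$.

Let $\OPT$ be the optimal sum of norms. The case $\OPT=0$ can be recognised and solved directly, so assume that $\OPT\ge r_{\min}$. Use the last row of Table~\ref{tab:ex}. The prototypes are all pairs of a candidate centre and a scale $2^ur_{\min}/k\le18nr_{\max}$, for integers $u\ge0$.

To an optimal cluster of norm $\tau$, give the smallest scale $s\ge9\tau$. Then $s\le r_{\min}/k+18\tau$. By the second inequality of \eqref{eq:orlicz}, applied to $9v$, this cluster contributes at most $s+9\tau$ to $\cost_9$. Hence
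\[
\OPT_9\le r_{\min}+27\,\OPT\le28\,\OPT.
\]
Theorem~\ref{thm:main}(ii) returns at most $k$ prototypes with $\cost_1\le140\,\OPT$. Assign each point to its best prototype. By the first inequality of \eqref{eq:orlicz}, the norms of the resulting clusters sum to at most $\cost_1$. Merging clusters that share a centre does not increase this sum.
\end{proof}

\section{Further application: arbitrary losses under negative curvature}\label{app:gromov}

A metric is \emph{$\delta$-hyperbolic} if any four points satisfy
\[
\dist(u,v)+\dist(x,y)\le\max\{\dist(u,x)+\dist(v,y),\ \dist(u,y)+\dist(v,x)\}+2\delta.
\]
Trees have $\delta=0$. Complete simply connected manifolds with sectional curvature at most $-1$ are $\delta$-hyperbolic for an absolute constant $\delta$, in every dimension. Chepoi and Estellon \cite{CE} solved $k$-centre in hyperbolic spaces with additive error $O(\delta)$, using an order by distance from a base point. For sums of losses, approximating the whole space by a tree \cite{Gro} incurs an error of $\delta$ times the logarithm of the number of points. The same order, combined with Proposition~\ref{prop:abs}, avoids this logarithm.

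\begin{theorem}\label{thm:gromov}
Let the points $x_i$ and a finite set $F$ of candidate centres lie in a $\delta$-hyperbolic space. Let $f_1,\dots,f_n:[0,\infty)\to\R$ be any non-decreasing functions. In polynomial time one can find $S\subseteq F$ with $|S|\le\kplus$ and
\[
\sum_if_i\bigl(\dist(x_i,S)\bigr)\le\min_{S^*\subseteq F,\ 1\le|S^*|\le k}\ \sum_if_i\bigl(\dist(x_i,S^*)+8\delta\bigr).
\]
If all $f_i\ge0$, one can instead have $|S|\le k$, with the right-hand side multiplied by $4$.
\end{theorem}

\begin{proof}
Fix a base point, and write $|u|$ for the distance from $u$ to it. Order $F$ by non-decreasing $|p|$, and put $\kappa(p,q)=\dist(p,q)$. Let $q,q'\preceq p$ with $\dist(p,q')\le\dist(p,q)$. For a data point $x$, let $r=\max\{\dist(x,p),\dist(x,q)\}$. Two uses of the four-point condition give
\begin{align*}
|x|+\dist(p,q)&\le\max\{\dist(x,p)+|q|,\ \dist(x,q)+|p|\}+2\delta\le r+|p|+2\delta,\\
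\dist(x,q')+|p|&\le\max\{\dist(x,p)+|q'|,\ |x|+\dist(p,q')\}+2\delta\le r+|p|+4\delta.
\end{align*}
Hence $\dist(x,q')\le r+4\delta$. The losses $L^{(\tau)}_i(p)=f_i(\dist(x_i,p)+\tau)$ therefore satisfy $L^{(\tau)}\lhd L^{(\tau+4\delta)}$, with $U=0$. Apply Proposition~\ref{prop:abs}, with zero fees, to $L^{(0)}\lhd L^{(4\delta)}\lhd L^{(8\delta)}$.
\end{proof}

\end{document}
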